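\documentclass[11pt]{article}

\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\E}{{\bf E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Zin}{Z_{\mathrm{in}}}
\newcommand{\Zout}{Z_{\mathrm{out}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Space Complexity of Robust Covariance Testing}
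\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Samples arrive one at a time from a Gaussian $\normal(0,\Sigma)$ on $\R^d$, except that a small constant
fraction $\eps$ of them come from an arbitrary distribution. The task is to decide whether $\Sigma$ is the identity
or is far from it in Frobenius norm. Diakonikolas and Kane showed that this takes $\Omega(d^2)$ samples, as many as
learning $\Sigma$. The known solutions do learn $\Sigma$, and they use $\Omega(d^2)$ bits of memory.

We prove that the memory required by a tester with polynomially many samples is $\widetilde\Theta(d)$.
For the upper bound, we give a one-pass polynomial-time algorithm that uses $O(d\log^4 d)$ bits and detects
a Frobenius distance of order $\eps\log(1/\eps)$. Within the same memory, we can robustly estimate any polynomially
conditioned Gaussian to this accuracy, writing out the covariance one entry at a time.
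For the lower bound, we show unconditionally that a tester with $s$ bits of memory needs
$\exp(\Omega(\sqrt{d/(s\log d)}))$ samples, even if it may process the current sample for free.
Without contamination, $O(\log d)$ bits suffice. Robustness therefore has an exponential cost in memory,
but it does not require storing the covariance.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Two lines of research lead to the question studied here. One compares robust testing with robust learning,
and the other asks how much memory robust algorithms need.

\paragraph{Robust Hypothesis Testing}
Checking a statistical model is often much cheaper than fitting one. For example, $O(d)$ samples are enough to test
whether a $d$-dimensional Gaussian has identity covariance~\cite{CM13}, whereas estimating the covariance
in Frobenius norm takes order $d^2$. Savings of this kind can disappear in Huber's model~\cite{Hub64},
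in which each sample is an outlier with probability $\eps$.
This was shown for the mean in~\cite{DKS17} (see~\cite{CHLLN23} for the dependence on all parameters),
and for the covariance by Diakonikolas and Kane~\cite{DK21}, who proved that $\Omega(d^2)$ samples are needed
for every constant $\eps>0$. As far as samples are concerned, one may as well run a robust
estimator~\cite{DKKLMS16} and compare its output with the identity.

\paragraph{Robust Statistics with Limited Memory}
The first efficient robust estimators~\cite{DKKLMS16,LRV16} keep the whole dataset in memory.
Diakonikolas, Kane, Pensia and Pittas~\cite{DKPP22} gave one-pass estimators, which use $\widetilde O(d)$ memory
for the mean and $\widetilde O(d^2)$ memory for the covariance. In both cases this is about the size of the answer.
Quadratic memory also enters problems with short answers, because they are solved by estimating the covariance first.
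Covariance testing is one example. Another is estimating the mean in Mahalanobis distance when the covariance is unknown.

\paragraph{This Work}
In \emph{robust covariance testing}, we receive i.i.d.\ samples from
$$Z=(1-\eps)\normal(0,\Sigma)+\eps B,$$
where $\Sigma$ and the distribution $B$ are unknown. With probability at least $2/3$, we must accept if $\Sigma=I$
and reject if $\|\Sigma-I\|_F\ge\gamma$. Contamination may be present in both cases.
A \emph{streaming algorithm} sees each sample once.

When $\eps=0$, the problem needs almost no memory. One can estimate the entries of $\Sigma-I$ in turn and add up their
squares, using $O(\log d)$ bits and $\poly(d)$ samples. With outliers, the entries can no longer be treated separately.
Each would acquire a bias of order $\eps$, for a total error of order $\eps d$.
Robust methods avoid this by removing points at which some quadratic form $x^TAx$ is atypical, for matrices $A$ that
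depend on the data. In the hard instances of~\cite{DK21}, the relevant $A$ is a dense random matrix, and
even a constant-accuracy description of it takes $\Omega(d^2)$ bits. This leads to our question.

\begin{question}\label{q:main}
How much memory does robust covariance testing require, given polynomially many samples?
In particular, must the tester have room for the covariance matrix?
\end{question}

We show that the answer is $d$ bits, up to polylogarithmic factors. Thus the requirement is set by the size of one sample,
which is quadratically smaller than the number of parameters.

\subsection{Our Results and Techniques}

Our first result is a tester with nearly linear memory.

\begin{theorem}\label{thm:test}
There are constants $\eps_0,C>0$ such that, for $d^{-1/10}\le\eps\le\eps_0$ and $\gamma\ge C\eps\log(1/\eps)$,
robust covariance testing can be solved by a streaming algorithm with $O(d\log^4d)$ bits of memory and $\poly(d)$ samples and time.
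The algorithm only needs $\dtv(Z,\normal(0,\Sigma))\le\eps$.
\end{theorem}

The method also gives an estimator.

\begin{theorem}\label{thm:est}
For every constant $b\ge1$ there is an $\eps_0>0$ such that the following holds for $d^{-1/10}\le\eps\le\eps_0$.
Suppose that $\dtv(Z,\normal(\mu,\Sigma))\le\eps$, where $\|\mu\|\le d^b$ and $d^{-b}I\preceq\Sigma\preceq I$.
A streaming algorithm with $O(d\log^4d)$ bits of memory and $\poly(d)$ samples and time writes $\widehat\mu$ and $\widehat\Sigma$
on a write-only tape so that, with probability at least $9/10$,
$$\|\Sigma^{-1/2}(\widehat\mu-\mu)\|+\|\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}-I\|_F=O(\eps\log(1/\eps)).$$
\end{theorem}

The covariance error here is the same as in \cite[Theorem 1.4]{DKPP22}, which uses $\widetilde O(d^2)$ memory.
To our knowledge, no algorithm with subquadratic memory and polynomially many samples was known for robust covariance testing,
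or for mean estimation with dimension-free Mahalanobis error.
We pay for the saving in samples. Our polynomial has a large exponent, independent of $\eps$, whereas~\cite{DKPP22}
uses $\widetilde O(d^4/\eps^2)$ samples and depends only polylogarithmically on the condition number.

Our last result shows that this memory is nearly optimal. It holds for non-uniform algorithms that keep $s$ bits
between samples and may apply any randomized function to the current state and the exact current sample.

\begin{theorem}\label{thm:lb}
There is a constant $c>0$ such that, for $0<\eps\le1/2$, $0<\gamma\le1$ and $d,s\ge2$, every streaming algorithm for robust
covariance testing with $s$ bits of memory uses at least
$$\frac1{72}\exp\left(c\,\eps\sqrt{\frac{d}{s\log d}}\right)$$
samples. In particular, for constant $\eps$, a tester with $\poly(d)$ samples needs $\Omega(d/\log^3d)$ bits.
\end{theorem}

\paragraph{Proof Overview and Comparison to Prior Work}
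A matrix that does not fit in memory can still be used, as long as its entries can be estimated again from fresh samples
whenever they are needed. In this way we can hold a point $x$ and decide whether to discard it by looking at later samples.
As in Savitch's theorem~\cite{Sav70}, the cost of recomputation is exponential in the depth of the recursion:
each filter that refers to an earlier one multiplies the number of samples by $\poly(d)$.
The fast filters of~\cite{DHL19,DKPP22} take polylogarithmically many rounds, so they cannot be simulated at polynomial cost in this way.
We obtain constant depth in three steps.

First, we observe that constantly many rounds suffice if we accept an error that is a small power of $d$.
This is useless for the covariance itself, but it works equally well for fourth moments.
After such a coarse filter, the fourth cumulant tensor of the data has Frobenius norm $O(d^{1/10})$.
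Viewed as a $d^2\times d^2$ matrix, it then has few significant eigenvalues.

Second, we capture the corresponding eigenvectors by a random sketch, in the manner of~\cite{AMS99,HMT11}.
This gives $d$ quadratic forms that we can evaluate, although we cannot store any of them.
If the outliers have already been controlled along linear functions, these forms account for all the remaining excess variance.
We are left with a $d$-dimensional problem, where the streaming filter of~\cite{DKPP22} fits in memory.

Third, we improve the accuracy and the conditioning by iteration, as in~\cite{CDGW19}. To keep the depth from growing,
we use each implicit estimate only to choose polylogarithmically many slabs in $\R^d$. We store the slabs and forget the estimate.

For the lower bound, the instances of~\cite{DK21} are of no use. Their null distribution is uncontaminated, and they can be
detected with $O(\log d)$ bits by checking the fourth moments one at a time. We instead hide a direction $y$, as in~\cite{DKS17},
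and contaminate both hypotheses so that they share many moments with each other. Matching moments by polynomial
duality is standard (see~\cite{WY16}), and Dagan and Feldman~\cite{DF20} used moment-matched pairs against non-interactive protocols.
A streaming algorithm is harder to handle. It can learn any coordinate of $y$, and it can keep changing which ones it remembers.
We therefore let it choose its state with full knowledge of $y$ before every step, and we show that a single step still has
exponentially small advantage. The key estimate (Lemma~\ref{lem:level}) bounds the degree-$t$ Hermite mass of a partition
into $2^s$ cells by $O(s\log d)^{t/2}$, outside a set of directions of measure $2^{-s}$.
Applying hypercontractivity once for the cells and once for the direction would give roughly $s^t$, and would stop at $s\approx\sqrt d$.
We avoid paying twice by iterating a matrix Khintchine inequality, a device due to Haagerup and Pisier~\cite{HP93} (see also~\cite{BLNH25}).
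Related bounds at levels one and two appear in communication complexity~\cite{HLPS19,GSTW23}.

Memory lower bounds that force exponentially many samples go back to Raz's theorem on parity learning~\cite{Raz16}.
Polynomial tradeoffs are known for detecting correlations and planted structures~\cite{DS18,GHPS26}.
The recent preprint~\cite{MST} proves a tradeoff for robust mean testing with an uncontaminated null, at separations
below $\eps\sqrt{\log(1/\eps)}$. Theorem~\ref{thm:lb} applies when $\gamma/\eps$ is an arbitrarily large constant,
a regime in which the problem is solvable in polynomial time.

\section{Proofs of Main Results}

\subsection{Notation and Basic Facts}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or
tensor, and $\|\cdot\|_1$ for the total variation norm of a signed measure. For a random variable, $\|X\|_{L^r}=(\E|X|^r)^{1/r}$.
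Logarithms are natural unless a base is shown. We often regard a $d\times d$ matrix as a vector in $\R^{d^2}$.

For a symmetric matrix $S$, the Hermite tensors are
$$H_t^S(x)=\nabla_z^t\exp(\ip zx-z^TSz/2)\big|_{z=0},\qquad H_t=H_t^I.$$
We use the following standard facts (see~\cite{OD14}). If $x\sim\normal(0,\Sigma)$ with $\Sigma\preceq I$, then variables of the form
$\ip{T}{H_t^\Sigma(x)}$ are orthogonal for different $t$, and $\E\ip T{H_t^\Sigma(x)}^2\le t!\|T\|_F^2$.
For $g\sim\normal(0,I)$, the degree-$t$ part of a bounded function $f$ is $f^{=t}(y)=\ip{\E[f(g)H_t(g)]}{H_t(y)}/t!$, and for $|\rho|<1$,
\begin{equation}\label{eq:mehler}
\E f\big(\rho y+\sqrt{1-\rho^2}\,g\big)=\sum_{t\ge0}\rho^tf^{=t}(y).
\end{equation}
Hypercontractivity says that $\|P\|_{L^r}\le(r-1)^{t/2}\|P\|_{L^2}$ for $r\ge2$ and every polynomial $P$ of degree at most $t$ in a Gaussian vector.
In particular, if $P$ has degree at most $2$ and variance at most $1$, then $\Pr[|P-\E P|>u]\le2e^{-\Omega(u)}$.

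\begin{fact}\label{fact:cond}
Let $g_1,\dots,g_m$ be independent standard Gaussian vectors, and let $g=\sum_ja_jg_j$ with $\sum_ja_j^2=1$. Then
$\E[H_{t_1}(g_1)\otimes\dots\otimes H_{t_m}(g_m)\mid g]=a_1^{t_1}\cdots a_m^{t_m}H_{t_1+\dots+t_m}(g)$.
\end{fact}
\begin{proof}
With $z=\sum_ja_jz_j$, we have $\E[\prod_je^{\ip{z_j}{g_j}-\|z_j\|^2/2}\mid g]=e^{\ip zg-\|z\|^2/2}$. Differentiate at zero.
\end{proof}

\begin{fact}[\cite{JLT20}]\label{fact:trace}
If $0\preceq A'\preceq A$ and $j\ge0$ is an integer, then $\tr(A'^{\,j+1})\le\tr(A'A^j)$.
\end{fact}
\begin{proof}
If $u$ is a unit eigenvector of $A'$ with eigenvalue $\lambda$, then $u^TA^ju\ge(u^TAu)^j\ge\lambda^j$ by Jensen's inequality.
Multiply by $\lambda$ and sum over an eigenbasis.
\end{proof}

\begin{fact}\label{fact:series}
Let $A_1,\dots,A_d$ be $n_1\times n_2$ matrices, and let $A_{\mathrm v}$ and $A_{\mathrm h}$ be their vertical and horizontal concatenations.
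Let $\alpha\ge\sqrt{2\log(n_1+n_2)}$. For $g\sim\normal(0,I)$ and $r\ge2$,
$$\Big\|\,\big\|\textstyle\sum_ig_iA_i\big\|_2\Big\|_{L^r}\le\alpha\|A_{\mathrm v}\|_2+(\alpha+O(\sqrt r))\|A_{\mathrm h}\|_2 .$$
\end{fact}
\begin{proof}
The expected norm is at most $\alpha\max(\|A_{\mathrm v}\|_2,\|A_{\mathrm h}\|_2)$ by~\cite[Theorem 4.1.1]{Tro15}.
The norm is an $\|A_{\mathrm h}\|_2$-Lipschitz function of $g$, so Gaussian concentration gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}\label{ssec:upper}

In this subsection $G$ is a Gaussian, $\dtv(Z,G)\le\eps$, and $Z$ is supported on a known cube $[-\poly(d),\poly(d)]^d$.
We will arrange the last condition by clipping the samples. We assume that $d^{-1/10}\le\eps\le\eps_0$ for a small enough
constant $\eps_0$, which also makes $d$ large. Put $\theta_0=\eps\log^2(1/\eps)$. Let $\chi$ be the function that is $1$ on $(-\infty,0]$,
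is $0$ on $[1,\infty)$, and is linear in between.

We first describe the quantities that an algorithm can use without storing them. An \emph{array} is an indexed family of $\poly(d)$ real
functions of $O(1)$ arguments, each argument being a point of the cube. A fixed vector or matrix is an array with no arguments.

\begin{definition}\label{def:acc}
An array is \emph{basic} if it lists the coordinates of an argument, or if its entries are polynomially bounded numbers that can be
computed from the stored data, to any inverse polynomial accuracy, in polynomial time and $O(d\log d)$ space.
An array is \emph{accessible} if it is built from basic arrays by the following operations, nested to a depth bounded by a constant:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item entrywise sums and products, summation over an index, and the product over an index of entries that lie in $[0,1]$;
\item the entrywise maps $|u|$, $\chi(u)$ and $1/\max(u,1/2)$;
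\item expectation over one argument, drawn from $Z$;
\item for a symmetric $d\times d$ matrix $A$, the power $A^q$ when $\|A\|_2\le1$ and $q\le\poly(d)$, and the matrix $A^{-1/2}$ when $A\succeq I/\poly(d)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:eval}
For every constant $c$, an entry of an accessible array can be evaluated to within $d^{-c}$, with failure probability at most $d^{-c}$,
using $\poly(d)$ time and fresh samples and $O(d\log d)$ bits of scratch space. Arguments and samples are needed only to $O(\log d)$ bits per coordinate.
\end{lemma}
\begin{proof}
We induct on the depth. All entries are polynomially bounded, and each operation magnifies errors by at most a polynomial factor.
It therefore suffices to evaluate the inputs of the last operation with a larger constant $c$.
Sums and products are accumulated one term at a time. An expectation is replaced by an average over $\poly(d)$ fresh samples, which is
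accurate by Hoeffding's inequality. Each of these samples is held in scratch space while the inner evaluation consumes later ones.
A column of $A^q$ is computed by $q$ matrix-vector products. This needs room for $O(1)$ vectors, and the errors add because $\|A\|_2\le1$.
For $A^{-1/2}$, rescale so that $A\preceq I$ and take $\poly(d)$ terms of $\sum_j\binom{2j}j4^{-j}(I-A)^j$.
Each level multiplies the time by $\poly(d)$ and adds $O(d\log d)$ bits.
\end{proof}

Our algorithms make polynomially many such evaluations. We choose $c$ so that all of them succeed with probability $1-1/d$, and we ignore this
failure event from now on.

A \emph{weight} is a function $w$ with values in $[0,1]$. For a scalar or vector function $f$, let
$$\mu_w(f)=\frac{\E_Z[wf]}{\E_Z[w]},\qquad V_w(f)=\E_Z\big[w\,(f-\mu_w(f))(f-\mu_w(f))^T\big],\qquad S_w=\mu_w(xx^T).$$
These are accessible when $w$ and $f$ are accessible and $\E_Z[w]\ge1/2$. For scalar $f$ we have $V_w(f)=\min_a\E_Z[w(f-a)^2]$.
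Hence $w'\le w$ implies $V_{w'}(f)\preceq V_w(f)$ for every $f$.

Write $Z=\Zin+\Zout$ with $\Zin=\min(Z,G)$, so that $\Zout$ has mass at most $\eps$. The \emph{loss} of $w$ is
$\ell(w)=\int(1-w)\,d\Zin$, and $w$ is \emph{mild} if $\ell(w)\le10\eps$. A mild weight has $\E_Z[w]\ge1-11\eps$.
The next lemma records the usual stability estimates for Gaussians.

\begin{lemma}\label{lem:stab}
Let $w$ be mild and let $f$ be a real polynomial.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $V_w(f)\le\Var_G f+\int w(f-\E_Gf)^2\,d\Zout$.
\item $(\mu_w(f)-\E_Gf)^2\le O(\eps)(\Var_Gf+V_w(f))$.
\item If $\deg f\le2$ and $\Var_Gf\le1$, then $V_w(f)\ge\Var_Gf-O(\theta_0)$. If in addition $V_w(f)\le\Var_Gf+\theta$ with $\theta\ge\theta_0$, then
$|\mu_w(f)-\E_Gf|=O(\sqrt{\eps\theta})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that $\E_Gf=0$. We can write $w\Zin=(1-h)G$ with $0\le h\le1$ and $\E_Gh\le11\eps$. Let $e_1=\E_G[hf^2]$ and $e_2=\int wf^2\,d\Zout$.
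Since $\E_Z[wf]=-\E_G[hf]+\int wf\,d\Zout$, Cauchy--Schwarz gives $\mu_w(f)^2\le88\eps e_1+8\eps e_2$.
Also $V_w(f)=\Var_Gf-e_1+e_2-\E_Z[w]\mu_w(f)^2$. For small $\eps$, it follows that
$$e_2/2-2e_1\le V_w(f)-\Var_Gf\le e_2 .$$
We always have $e_1\le\Var_Gf$, and in case (c) the exponential tail of $f$ gives $e_1=O(\theta_0)$. All three claims follow.
\end{proof}

Suppose that $G=\normal(0,\Sigma)$ with $\Sigma\preceq I$, that $w$ is mild, and that $\theta_0\le\theta\le1$.
Since $S_w=V_w(x)/\E_Z[w]+\mu_w(x)\mu_w(x)^T$, part (c) applied to linear functions shows that
\begin{equation}\label{eq:op}
V_w(x)\preceq\Sigma+O(\theta)I\quad\Longrightarrow\quad\|S_w-\Sigma\|_2=O(\theta).
\end{equation}

The next two lemmas adapt the threshold filter of~\cite{DKKLMS16} and the streaming filter of~\cite{DKPP22}.
We include proofs because we need the form of the resulting weights.
A \emph{cut along $p$} is a function $\chi(|p(x)-a|-t)$, where $a$ and $t$ are stored integers.

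\begin{lemma}\label{lem:cut}
Let $w$ be an accessible weight, and let $p$ be an accessible polynomial of degree at most $2$ with $\Var_Gp\le1$.
With $\poly(d)$ evaluations we can find a cut along $p$ whose product $w'$ with $w$ satisfies
$$\int w'(p-\E_Gp)^2\,d\Zout=O(\theta_0),\qquad \ell(w')-\ell(w)\le\int(w-w')\,d\Zout+1/d .$$
\end{lemma}
\begin{proof}
As $p$ is polynomially bounded on the support of $Z$, Chebyshev's inequality shows that $|\E_Gp|\le\poly(d)$.
Scan the integers $a$ in this range until the estimate of $\E_Z\chi(|p-a|-4)$ exceeds $1/2$.
By Chebyshev's inequality again, the integer nearest to $\E_Gp$ passes this test, and any $a$ that passes has $|a-\E_Gp|\le8$.
So there is a constant $c_0>0$ with $\Pr_G[|p-a|>t]\le e^{-c_0t}$ for all $t\ge L:=\lceil c_0^{-1}\log(1/\eps)\rceil$.

Let $L'=\lceil c_0^{-1}\log d\rceil$. For $t=L,\dots,L'$, estimate $r(t)=\E_Z[w(1-\chi(|p-a|-t))]$ to within $e^{-c_0L'}$.
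Cut at the first $t$ whose estimate is at least $3e^{-c_0t}$. This removes mass at least $2e^{-c_0t}$, of which at most $e^{-c_0t}$ belongs to $\Zin$.
If there is no such $t$, cut at $L'$, which removes at most $1/d$ from $\Zin$. This proves the second claim.

By the choice of the threshold, the set $\{|p-a|\ge t+1\}$ has $w'Z$-mass at most $4e^{-c_0t}$ for every integer $t\ge L$. Therefore
$\int w'(p-a)^2\,d\Zout\le\eps(L+1)^2+\sum_{t\ge L}4(t+2)^2e^{-c_0t}=O(\theta_0)$.
\end{proof}

\begin{lemma}\label{lem:explicit}
Let $y:\R^d\to\R^d$ be an accessible polynomial map of degree at most $2$ with $\Cov_G(y)\preceq I$.
Let $\Gamma$ be an accessible symmetric matrix with $\|\Gamma-\Cov_G(y)\|_2\le\theta$, for a known $\theta\ge\theta_0$.
Let $w$ be an accessible weight with $\ell(w)\le8\eps$. In polynomial time and $O(d\log^4d)$ space, we can store
$O(\log^3d)$ vectors $v$, and a cut along $\ip vy$ for each, such that with probability $1-1/d$ the product $w'$ of $w$ and these cuts satisfies
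$$\ell(w')\le\ell(w)+2\eps,\qquad V_{w'}(y)\preceq\Cov_G(y)+O(\theta)I .$$
\end{lemma}
\begin{proof}
All the cuts come from Lemma~\ref{lem:cut}. Together they add at most $\eps+O(\log^3d)/d\le2\eps$ to the loss, so every weight below is mild.
Let $\bar y=y-\E_Gy$ and $M_w=V_w(y)-\Gamma+C_1\theta I$. For a large constant $C_1$, Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:sandwich}
0\preceq M_w\preceq\int w\,\bar y\bar y^T\,d\Zout+O(\theta)I .
\end{equation}
We start with a known bound $\|M_w\|_2\le\lambda=\poly(d)$. It suffices to show that, while $\lambda/\theta$ exceeds a large constant,
$O(\log^2d)$ cuts halve this bound.

Let $q=\lceil\log_2d\rceil$, and let $A=M_w/\lambda$ for the current weight $w$. One \emph{step} goes as follows.
Draw $J=O(\log d)$ uniform vectors $g_j\in\{\pm1\}^d$, and compute $u_j$ with $\|u_j-A^qg_j\|\le\eta$, where $\eta$ is a small inverse polynomial.
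Choose $r_j\in[\|u_j\|+\eta,\|u_j\|+2\eta]$, and cut along each $\ip{u_j/r_j}{y}$ in turn. Call the new weight $w'$, and put $A'=M_{w'}/\lambda$.
Since $\|\bar y\|\le\poly(d)$ on the cube, for every $j$ we have
\begin{equation}\label{eq:dirs}
\int w'\ip{g_j}{A^q\bar y}^2\,d\Zout\le O(\theta_0)\|A^qg_j\|^2+\eta\,\poly(d).
\end{equation}
For any fixed $z$, the Paley--Zygmund inequality gives $\Pr[\ip{g_j}z^2\ge\|z\|^2/2]\ge1/12$.
By Chernoff's and Markov's inequalities, with probability $1-e^{-\Omega(J)}$ we have
$J^{-1}\sum_j\ip{g_j}{A^q\bar y}^2\ge\|A^q\bar y\|^2/48$ outside a set of $\Zout$-mass $e^{-\Omega(J)}$.
With the same probability, $J^{-1}\sum_j\|A^qg_j\|^2\le4\,\tr(A^{2q})$, because $\E\exp(\|Ng_j\|^2/(4\|N\|_F^2))\le\sqrt2$ for every nonzero matrix $N$.
Now average~\eqref{eq:dirs} over $j$, and use Fact~\ref{fact:trace} and~\eqref{eq:sandwich}. For suitable $J$ and $\eta$ we obtain
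$$\tr(A'^{\,2q+1})\le\tr(A'A^{2q})\le O(\theta/\lambda)\,\tr(A^{2q})+d^{-3}\le\tr(A^{2q})/8+d^{-3}.$$
Splitting the eigenvalues of $A$ at $1/4$ gives $\tr(A^{2q})\le4\,\tr(A^{2q+1})+d^{-3}$.
Thus the potential $\Phi=\tr(A^{2q+1})$, which starts at most $d$, satisfies $\Phi'\le\Phi/2+2d^{-3}$.
After $O(\log d)$ steps we have $\Phi\le5d^{-3}\le2^{-(2q+1)}$, and so $\|A\|_2\le1/2$.
\end{proof}

Notice that the weight $w'$ does not refer to $\Gamma$. Once the cuts have been stored, the data defining $\Gamma$ may be erased.

We cannot apply Lemma~\ref{lem:explicit} to all $d^2$ quadratic monomials, since the vectors $v$ would not fit in memory.
The following coarse filter handles polynomially many features and stores no directions at all.

\begin{lemma}\label{lem:coarse}
Let $\psi:\R^d\to\R^N$ be an accessible polynomial map with $\Cov_G(\psi)\preceq I$, and let $w$ be an accessible weight.
There is an accessible weight $w^*\le w$ with $\ell(w^*)\le\ell(w)+\eps$ such that every mild $w'\le w^*$ satisfies
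$$\|\mu_{w'}(\psi)-\E_G\psi\|=O(N^{1/60}).$$
\end{lemma}
\begin{proof}
Put $\tau_j=N(480/\eps)^j$ and $r_j^2=30\tau_j/\eps$. Starting from $w_0=w$, let $M_j=V_{w_j}(\psi)$, let $|z|_j^2=z^TM_j^{\,j}z$, and define
$$h_j(x)=\E_{x'\sim Z}\,\chi\big(|\psi(x)-\psi(x')|_j^2/r_j^2-4\big),\qquad w_{j+1}=w_j\cdot\chi(2-3h_j).$$
We take $w^*=w_{30}$. It is accessible, because it is built by constantly many operations of types (i)--(iii).

We claim that $\tr(M_j^{\,j})\le\tau_j$. This is clear for $j=0$, so assume it for $j$.
Call $x$ central if $|\psi(x)-\E_G\psi|_j\le r_j$. Since $\E_G|\psi-\E_G\psi|_j^2\le\tau_j$, the non-central points have
$G$-mass at most $\eps/30$ and $Z$-mass at most $2\eps$. If $x$ is central, then $h_j(x)\ge1-2\eps$, so its weight does not change.
Hence the loss grows by at most $\eps/30$. If $|\psi(x)-\E_G\psi|_j>4r_j$, then no central $x'$ contributes to $h_j(x)$.
In that case $h_j(x)\le2\eps$ and $w_{j+1}(x)=0$. By Fact~\ref{fact:trace},
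$$\tr(M_{j+1}^{\,j+1})\le\tr(M_{j+1}M_j^{\,j})\le\E_Z\big[w_{j+1}|\psi-\E_G\psi|_j^2\big]\le16r_j^2=\tau_{j+1},$$
which proves the claim. Consequently $\|V_{w'}(\psi)\|_2\le\|M_{30}\|_2\le480N^{1/30}/\eps$ for all $w'\le w^*$.
To finish, apply Lemma~\ref{lem:stab}(b) to $\ip u\psi$ for unit vectors $u$.
\end{proof}

From here on, let $G=\normal(0,\Sigma)$ with $\Sigma\preceq I$. For a weight $w$ with $S=S_w$, define the symmetric tensor
$$(\kappa_w)_{ijkl}=\mu_w(x_ix_jx_kx_l)-S_{ij}S_{kl}-S_{ik}S_{jl}-S_{il}S_{jk}.$$
We view it as a symmetric $d^2\times d^2$ matrix, whose range consists of symmetric matrices.
For symmetric $A$, put $p_A(x)=x^TAx/\sqrt2$. Then
\begin{equation}\label{eq:var}
\Var_G\,p_A=\tr(A\Sigma A\Sigma)\le\|A\|_F^2,\qquad \frac{V_w(p_A)}{\E_Z[w]}=\tr(AS_wAS_w)+\tfrac12\ip A{\kappa_wA}.
\end{equation}
Two applications of the coarse filter make $\kappa_w$ close to a matrix of low rank.

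\begin{lemma}\label{lem:cumulant}
For every accessible weight $w$ with $\ell(w)\le2\eps$, there is an accessible weight $w_2\le w$ with $\ell(w_2)\le4\eps$ and $\|\kappa_{w_2}\|_F=O(d^{1/10})$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:coarse} to $w$ with $\psi=xx^T/\sqrt2$, and call the result $w_1$.
For a large constant $C_2$, every mild $w'\le w_1$ has $\|S_{w'}-\Sigma\|_F\le\rho:=C_2d^{1/30}$.
Let $S=S_{w_1}$ and $\Delta=\Sigma-S$. The generating function of the Hermite tensors gives
$$H_4^S(x)=H_4^\Sigma(x)+6\,\mathrm{Sym}(H_2^\Sigma(x)\otimes\Delta)+3\,\mathrm{Sym}(\Delta\otimes\Delta),$$
where $\mathrm{Sym}$ averages over permutations of the indices. Hence $\|\E_GH_4^S\|_F\le3\rho^2$, and for $\|T\|_F=1$ we have
$\Var_G\ip T{H_4^S}\le24+72\rho^2\le100\rho^2$. The map $H_4^S$ is accessible, because $S$ is.
Apply Lemma~\ref{lem:coarse} to $w_1$ with $\psi=H_4^S/(10\rho)$ and $N=d^4$, and call the result $w_2$. Then
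$$\|\mu_{w_2}(H_4^S)\|_F\le3\rho^2+O(\rho\,d^{1/15})=O(d^{1/10}).$$
Finally, expanding the definitions shows that $\mu_{w_2}(H_4^S)=\kappa_{w_2}+3\,\mathrm{Sym}(D\otimes D)$ with $D=S_{w_2}-S$, and $\|D\|_F\le2\rho$.
\end{proof}

We can now prove the central step, which turns control in spectral norm into stronger control in Frobenius norm.

\begin{proposition}\label{prop:refine}
Let $\theta\in[\theta_0,1]$ be known, and let $w$ be an accessible weight with $\ell(w)\le2\eps$ and $V_w(x)\preceq\Sigma+O(\theta)I$.
In polynomial time and $O(d\log^4d)$ space we can construct an accessible weight $w'$ which, with probability $1-O(d^{-1/5})$, is mild and satisfies
$$\|S_{w'}-\Sigma\|_F=O(\sqrt{\eps\theta}).$$
\end{proposition}
\begin{proof}
Take $w_2$ from Lemma~\ref{lem:cumulant}, and write $\kappa=\kappa_{w_2}$ and $S=S_{w_2}$.
Since $w_2\le w$, \eqref{eq:op} gives $\|S-\Sigma\|_2=O(\theta)$. Therefore
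\begin{equation}\label{eq:kron}
\|S\otimes S-\Sigma\otimes\Sigma\|_2=O(\theta).
\end{equation}

Let $\Xi$ be a $d^2\times d$ matrix of four-wise independent uniform entries $\pm d^{-1/2}$, generated from a stored seed of $O(\log d)$ bits,
and put $Y=\kappa\,\Xi$. The diagonal entries of $\Xi\Xi^T$ equal $1$. Those above the diagonal are centered and uncorrelated, with variance $1/d$.
Writing $\kappa_i$ for the columns of $\kappa$, we get
$$\E\|YY^T-\kappa^2\|_F^2=\frac1d\sum_{i\ne j}\big(\|\kappa_i\|^2\|\kappa_j\|^2+\ip{\kappa_i}{\kappa_j}^2\big)\le\frac{2\|\kappa\|_F^4}d=O(d^{-3/5}).$$
As $\eps^4\ge d^{-2/5}$, we have $\|YY^T-\kappa^2\|_2\le\eps^2$ with probability $1-O(d^{-1/5})$. Assume that this holds, and define
$$U=Y(Y^TY+\eps^2I)^{-1/2},\qquad \Pi=I-UU^T=\eps^2(YY^T+\eps^2I)^{-1}.$$
The matrix $U$ is accessible, since $Y^TY$ is only $d\times d$. Its columns are symmetric matrices, and $\|U\|_2,\|\Pi\|_2\le1$. Moreover,
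\begin{equation}\label{eq:resid}
\|\kappa\Pi\|_2^2\le\|\Pi YY^T\Pi\|_2+\eps^2\le\sup_{\lambda\ge0}\frac{\eps^4\lambda}{(\lambda+\eps^2)^2}+\eps^2\le2\eps^2 .
\end{equation}

Consider the $d$ quadratic features $y(x)=U^T(xx^T)/\sqrt2$. They satisfy $\Cov_G(y)=U^T(\Sigma\otimes\Sigma)U\preceq I$.
By~\eqref{eq:kron}, we may apply Lemma~\ref{lem:explicit} to $y$ and $w_2$, with $\Gamma=U^T(S\otimes S)U$ and accuracy $O(\theta)$.
We obtain a weight $w'\le w_2$ with $\ell(w')\le6\eps$ and $V_{w'}(y)\preceq\Cov_G(y)+O(\theta)I$.

It remains to show that $w'$ controls every quadratic form. By Lemma~\ref{lem:stab}(c), for a large constant $C_3$ the quadratic form
$$Q(A)=V_{w'}(p_A)-\Var_G\,p_A+C_3\theta_0\|A\|_F^2$$
is positive semidefinite on symmetric matrices. Given a symmetric $A$ with $\|A\|_F=1$, write $A=A_1+A_2$, where $A_1=UU^TA$ and $A_2=\Pi A$.
Both parts are symmetric and have Frobenius norm at most $1$. Since $p_{A_1}=\ip{U^TA}y$, we have $Q(A_1)=O(\theta)$.
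For the other part, $V_{w'}(p_{A_2})\le V_{w_2}(p_{A_2})$, and then \eqref{eq:var}, \eqref{eq:kron} and \eqref{eq:resid} give $Q(A_2)=O(\theta+\eps)=O(\theta)$.
Hence $Q(A)\le2Q(A_1)+2Q(A_2)=O(\theta)$. By Lemma~\ref{lem:stab}(c), $|\ip A{S_{w'}-\Sigma}|=O(\sqrt{\eps\theta})$, as required.
\end{proof}

\begin{proposition}\label{prop:main}
In polynomial time and $O(d\log^4d)$ space we can construct an accessible weight $w$ which, with probability $1-O(d^{-1/5}\log d)$,
is mild and satisfies $\|S_w-\Sigma\|_F=O(\eps\log(1/\eps))$.
\end{proposition}
\begin{proof}
We maintain an accessible matrix $\Gamma$ with $\|\Gamma-\Sigma\|_2\le\theta$, starting from $\Gamma=0$ and $\theta=1$. One iteration has three steps.
\begin{enumerate}[itemsep=0pt]
\item Apply Lemma~\ref{lem:explicit} to $y(x)=x$, the matrix $\Gamma$, and the constant weight $1$. The result $w$ is a product of cuts along stored linear functions.
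\item Erase the data that define $\Gamma$.
\item Apply Proposition~\ref{prop:refine} to $w$, obtaining $w'$. If $\theta=\theta_0$, return $w'$. Otherwise, set $\Gamma=S_{w'}$ and replace $\theta$ by $\max(\theta/2,\theta_0)$.
\end{enumerate}
The invariant is preserved because $O(\sqrt{\eps\theta})\le O(\theta/\log(1/\eps))\le\theta/2$. There are $O(\log(1/\eps))$ iterations, and the last has error
$O(\sqrt{\eps\theta_0})=O(\eps\log(1/\eps))$. The weight produced in step 1 does not refer to earlier iterations.
So the depth of every array is bounded by a single constant, and the memory never holds data from more than two iterations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Clip every coordinate to $[-d,d]$, and let $Z$ now denote the clipped distribution.
If $\Sigma\preceq9I$, then $\dtv(Z,\normal(0,\Sigma))\le2\eps$. In that case Proposition~\ref{prop:main}, applied to $x/3$, gives with high probability a weight $w$ with
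$\E_Z[w]\ge0.99$ and $\|S_w-\Sigma\|_F\le\delta$, where $\delta=O(\eps\log(1/\eps))<1/4$ is known.
The tester estimates $\E_Z[w]$ and $\|S_w-I\|_F^2$, both of which are accessible. It accepts if the first estimate is at least $0.97$ and the second is at most $4\delta^2$.
This is correct whenever $\Sigma\preceq9I$ and $\gamma\ge4\delta$.

Suppose instead that $\Sigma\not\preceq9I$. We let the tester reject if a search fails or a step exceeds its time or space budget.
Otherwise it produces some weight $w$, which is accessible whichever cuts were stored.
Let $v$ be a coordinate vector of variance more than $9$ if there is one, and a top unit eigenvector of $\Sigma$ otherwise.
In the first case clipping does not affect the event $|\ip vx|\ge3$, and in the second it changes a Gaussian sample with probability at most $\eps$.
Thus $\Pr_Z[|\ip vx|\ge3]\ge0.3$. If $\E_Z[w]\ge0.95$, then $v^TS_wv\ge9/4$, and so $\|S_w-I\|_F>1$. Either way, the tester rejects.
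\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}

Clip the coordinates to $[-2d^b,2d^b]$. Let $Z'$ be the law of $z=(x-x')/\sqrt2$ for independent $x,x'\sim Z$, so that $\dtv(Z',\normal(0,\Sigma))\le4\eps$.
We use the results of Section~\ref{ssec:upper} with parameter $4\eps$. If $T$ is an accessible matrix, then expectations under the image
distributions $TZ$ and $TZ'$ can be written as expectations under $Z$. So those results apply to these distributions too,
and the depth increases by that of $T$ plus a constant.

We maintain an accessible matrix $P$ and a number $\lambda$ with $\Sigma\preceq P\preceq4(\Sigma+\lambda I)$, starting from $P=I$ and $\lambda=1$.
The matrix $T=P^{-1/2}$ is accessible, and $T\Sigma T\preceq I$. Proposition~\ref{prop:main}, applied to $TZ'$, gives an accessible $\Gamma$ with
\begin{equation}\label{eq:gamma}
\|\Gamma-T\Sigma T\|_F=O(\eps\log(1/\eps))\le\theta_0 .
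\end{equation}
Next apply Lemma~\ref{lem:explicit} to $TZ'$, with the identity map, this $\Gamma$, and the constant weight $1$.
The result is a product of cuts along functions $\ip{Tv_j}z$. By~\eqref{eq:op}, the second moment matrix $S$ of $Z'$ under this weight satisfies $\|T(S-\Sigma)T\|_2=O(\theta_0)$.
Replace each $Tv_j$ by a stored approximation. Since cuts are Lipschitz, inverse polynomial accuracy is enough for the resulting second moment matrix $\widetilde S$ to satisfy
$$\pm(\widetilde S-\Sigma)\preceq P/16\preceq(\Sigma+\lambda I)/4 .$$
Then $P'=2\widetilde S+\lambda I$ satisfies $\Sigma\preceq P'\preceq4(\Sigma+\lambda I/2)$. It refers only to $\lambda$ and the newly stored cuts, so we erase everything else.
We have halved $\lambda$ while keeping the depth bounded by a fixed constant.

After $O(\log d)$ such stages, $\lambda\le d^{-b}$, and so $\Sigma\preceq P\preceq8\Sigma$. Construct $\Gamma$ as in~\eqref{eq:gamma} once more, and let $\widehat\Sigma=P^{1/2}\Gamma P^{1/2}$,
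where $P^{1/2}=PT$. For the mean, apply Lemma~\ref{lem:explicit} to $TZ$, with the identity map, this $\Gamma$, and the constant weight $1$.
By Lemma~\ref{lem:stab}(c), the weighted mean $m$ satisfies $\|m-T\mu\|=O(\eps\log(1/\eps))$. Let $\widehat\mu=P^{1/2}m$.
Both error bounds now follow from $\|\Sigma^{-1/2}P^{1/2}\|_2^2\le8$. We evaluate the entries of $\widehat\mu$ and $\widehat\Sigma$ one at a time, to inverse polynomial accuracy, and write them out.
The total failure probability is $O(d^{-1/5}\log^2d)\le1/10$. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}

From a fixed state, one step of a streaming algorithm is a randomized partition of $\R^d$ into $2^s$ cells.
We start by bounding the Hermite expansion of such a partition.

\begin{lemma}\label{lem:level}
There is a constant $C_0\ge1$ with the following property. Let $f_1,\dots,f_{2^s}:\R^d\to[0,1]$ sum to $1$, and let $y\sim\normal(0,I)$. For every $t\ge1$,
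$$\Big\|\sum_c|f_c^{=t}(y)|\Big\|_{L^s}\le(C_0\,s\log d)^{t/2}.$$
\end{lemma}
\begin{proof}
Let $\pi_c=\E f_c(y)+2^{-s}$, so that $\sum_c\pi_c=2$. Let $F(y)$ be the vector with entries $f_c^{=t}(y)/\sqrt{\pi_c}$.
By Cauchy--Schwarz, $\sum_c|f_c^{=t}|\le\sqrt2\,\|F\|$, so it is enough to bound the $L^s$ norm of $\|F\|$.
If $t>s$, Minkowski's inequality and hypercontractivity give
$$\big\|\|F\|\big\|_{L^s}^2\le\sum_c\|F_c\|_{L^s}^2\le s^t\sum_c\E[f_c^2]/\pi_c\le s^t2^s\le(2s)^t .$$

Assume now that $t\le s$. Let $T_c=\E[f_c(y)H_t(y)]$, and define the linear map $\mathcal T(u)=(\ip{T_c}u/\sqrt{\pi_c})_c$ on tensors of order $t$.
Then $F(y)=\mathcal T(H_t(y))/t!$. We regard $\mathcal T$ as a tensor with one output index and $t$ symmetric indices.
After choosing an orthonormal basis of its range, we may assume that the output index takes at most $d^t$ values.
Let $\mathcal T_j$ be the matrix whose rows are indexed by the output index and $j$ of the symmetric indices, and whose columns are indexed by the other $t-j$. We claim that
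\begin{equation}\label{eq:flat}
\|\mathcal T_j\|_2^2\le8^ts^jt^{t-j}.
\end{equation}

To see this, take unit tensors $u$ and $u'$ of orders $t-j$ and $j$. For independent standard Gaussians $g_1,g_2$, put $g=(g_1+g_2)/\sqrt2$,
$P=\ip u{H_{t-j}(g_1)}$ and $P'=\ip{u'}{H_j(g_2)}$. By Fact~\ref{fact:cond} and Cauchy--Schwarz,
$$\ip{T_c}{u\otimes u'}^2=2^t\,\E[f_c(g)PP']^2\le2^t\,\E[f_c(g)P^2]\;\E[f_c(g)P'^2].$$
For $j\ge1$, H\"older's inequality with exponent $r=s/j$ and hypercontractivity give
$$\E[f_c(g)P'^2]\le\pi_c^{1-1/r}\|P'\|_{L^{2r}}^2\le\pi_c\,2^j(2s/j)^jj!\le\pi_c(4s)^j,$$
where we used $\pi_c\ge2^{-s}$. The final bound also holds for $j=0$.
Maximize over $u'$ separately for each $c$, divide by $\pi_c$, and sum over $c$. Since $\sum_cf_c=1$, we get
$$\|\mathcal T_ju\|^2\le2^t(4s)^j\,\E P^2\le2^t(4s)^j(t-j)!,$$
which proves~\eqref{eq:flat}.

Let $y_1,\dots,y_t$ be independent standard Gaussians, and view $\mathcal T(y_1\otimes\dots\otimes y_t)$ as a matrix with one column.
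Apply Fact~\ref{fact:series} with $r=s$ to $y_1$, conditionally on the other vectors. Then apply it to $y_2$ in each of the two resulting terms, and so on.
All the matrices that arise have at most $d^{2t}$ rows and columns. So each application moves one index either to the rows, at a cost of $\alpha=O(\sqrt{t\log d})$,
or to the columns, at a cost of $\beta=\alpha+O(\sqrt s)=O(\sqrt{s\log d})$. By~\eqref{eq:flat},
$$\big\|\|\mathcal T(y_1\otimes\dots\otimes y_t)\|\big\|_{L^s}\le\sum_{j=0}^t\binom tj\alpha^j\beta^{t-j}\|\mathcal T_j\|_2
\le8^{t/2}\big(\alpha\sqrt s+\beta\sqrt t\big)^t=O(ts\log d)^{t/2}.$$
Finally, take $y=(y_1+\dots+y_t)/\sqrt t$. By Fact~\ref{fact:cond}, $F(y)=(t^{t/2}/t!)\,\E[\mathcal T(y_1\otimes\dots\otimes y_t)\mid y]$.
The lemma follows from Jensen's inequality and $t!\ge(t/e)^t$.
\end{proof}

We now construct the hard instances. Let
$$R=\sqrt{\frac d{4C_0\,s\log d}},\qquad K=\lfloor\eps R/10\rfloor .$$
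We will show that a tester needs at least $2^K/36\ge2^{\eps R/10}/72$ samples, which is the bound in the theorem.
We may assume that $K\ge1$, and then $d\ge400$. For $y\in\R^d$ and $|\xi|\le R$, put
$$G_0=\normal(0,I),\qquad G_y=\normal(0,I+2yy^T/d),\qquad P_{y,\xi}=\normal\big(\xi y/\sqrt d,\,(1-\xi^2/d)I\big).$$

\begin{lemma}\label{lem:hard}
There is a signed measure $\sigma$ on $[-R,R]$, with $\|\sigma\|_1\le3$ and vanishing moments of orders $0,\dots,K$, such that the following holds.
For every $y$, there are distributions $Z_{y,0}=(1-\eps)G_0+\eps B_{y,0}$ and $Z_{y,1}=(1-\eps)G_y+\eps B_{y,1}$ with
$$Z_{y,1}-Z_{y,0}=(1-\eps)\sigma_y,\qquad\text{where }\ \sigma_y=\int P_{y,\xi}\,d\sigma(\xi).$$
\end{lemma}
\begin{proof}
Let $\xi\sim\normal(0,2)$, so that $G_y$ is the average of $\normal(\xi y/\sqrt d,I)$. Let $\nu$ be the law of $\xi\cdot\mathbf 1\{|\xi|\le R/2\}$.
For $|\xi|\le R$, Pinsker's inequality gives $\|P_{y,\xi}-\normal(\xi y/\sqrt d,I)\|_1\le\xi^2/\sqrt d$. Hence
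$$\Big\|G_y-\int P_{y,\xi}\,d\nu\Big\|_1\le2\Pr[|\xi|>R/2]+2/\sqrt d\le8/R .$$
If $p$ is a polynomial of degree at most $K$ with $|p|\le1$ on $[-R,R]$, then Bernstein's inequality gives $|p'|\le2K/(\sqrt3R)$ on $[-R/2,R/2]$.
Therefore $|\int p\,d\nu-p(0)|\le2K/R$. By the Hahn--Banach and Riesz theorems, some signed measure $\omega$ on $[-R,R]$ with $\|\omega\|_1\le2K/R$
has the same moments of orders $0,\dots,K$ as $\nu-\delta_0$. We take $\sigma=\nu-\delta_0-\omega$.

Since $P_{y,0}=G_0$, the signed measure $\zeta=G_y-G_0-\sigma_y$ has $\|\zeta\|_1\le(8+2K)/R\le\eps$. Its total mass is zero.
Let $\zeta_+$ and $\zeta_-$ be its positive and negative parts, let $m=\eps-(1-\eps)\|\zeta\|_1/2\ge0$, and set
$$Z_{y,0}=(1-\eps)(G_0+\zeta_+)+mG_0,\qquad Z_{y,1}=(1-\eps)(G_y+\zeta_-)+mG_0 .$$
These are probability distributions of the required form, and their difference is $(1-\eps)\sigma_y$.
\end{proof}

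\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Consider a tester that uses $n$ samples. Let $f_{i,a,c}(x)$ be the probability that it moves from state $a$ to state $c$ when the $i$-th sample is $x$, and put
$$D_{i,a}(y)=\sum_c\Big|\int f_{i,a,c}\,d\sigma_y\Big| .$$
Fix $y$, and change the distribution of the samples from $Z_{y,0}$ to $Z_{y,1}$ one sample at a time.
Changing the $i$-th sample alters the acceptance probability by at most $\max_aD_{i,a}(y)$, whatever the distribution of the state before that step.
If $\|y\|^2\ge d/2$, the covariance of $G_y$ is at Frobenius distance at least $1$ from the identity. For every such $y$, correctness gives
\begin{equation}\label{eq:hybrid}
\sum_{i=1}^n\max_aD_{i,a}(y)\ge1/3 .
\end{equation}

Now let $y\sim\normal(0,I)$, so that~\eqref{eq:hybrid} holds with probability at least $1/2$.
Let $m_t$ be the $t$-th moment of $\sigma$, and note that $|m_t|\le3R^t$. By~\eqref{eq:mehler}, $\int f\,d\sigma_y=\sum_{t>K}m_td^{-t/2}f^{=t}(y)$ for every bounded $f$.
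Lemma~\ref{lem:level} and the choice of $R$ then give
$$\|D_{i,a}\|_{L^s}\le3\sum_{t>K}\left(\frac{C_0R^2s\log d}d\right)^{t/2}=3\cdot2^{-K}.$$
There are $2^s$ states, so $\E\max_aD_{i,a}\le(\sum_a\E D_{i,a}^s)^{1/s}\le6\cdot2^{-K}$.
Comparing with~\eqref{eq:hybrid}, we find that $6n\cdot2^{-K}\ge1/6$, that is, $n\ge2^K/36$.
\end{proof}

\begin{remark}
The estimates in Lemma~\ref{lem:hard} use only that $\E\xi^2=2$. Taking $\xi=\sqrt2$ proves the bound of Theorem~\ref{thm:lb} for testing
$\mu=0$ against $\|\mu\|\ge1$ from samples of $(1-\eps)\normal(\mu,I)+\eps B$. Together with the mean estimator of~\cite{DKPP22}, this shows that, for small constant $\eps$, robust mean testing
also has space complexity $\widetilde\Theta(d)$. For $\eps<d^{-1/10}$, one can pad the samples with zeros to dimension $\lceil\eps^{-10}\rceil$ and test only the original block.
Theorem~\ref{thm:test} then holds with $\widetilde O(d+\eps^{-10})$ memory and $\poly(d/\eps)$ samples and time.
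We do not know whether nearly linear memory can be combined with the optimal $O(d^2)$ samples.
\end{remark}

\end{document}
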